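\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\GkS}{\mathrm{GkS}}
\newcommand{\xh}{\hat{x}}
\newcommand{\nm}[1]{\Vert #1 \Vert}
\newcommand{\nmeu}[1]{\Vert #1 \Vert_2}
\newcommand{\nmA}[1]{\Vert #1 \Vert_A}
\newcommand{\nmP}[1]{\Vert #1 \Vert_P}
\newcommand{\ip}[2]{\langle #1 , #2 \rangle}
\newcommand{\halmos}{\hfill $\Box$ \medskip}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Error Bounds for Group Sparse Recovery:\\ A Short Proof by Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ahsen and Vidyasagar bounded the error made when a nearly group sparse vector
is recovered from noisy measurements by minimizing a $\gamma$-decomposable
norm. Their proof, like the usual proofs for the $\ell_1$-norm, cuts the error
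into sorted sparse blocks and estimates their interactions. In this paper the
theorem is obtained by evaluating one inequality at two test vectors. For the
constants that Ahsen and Vidyasagar supply, the proof needs no sorted blocks and
uses the restricted isometry property on a single set. It also gives smaller
errors under a weaker hypothesis, which for the $\ell_1$-norm is the sharp
condition $\delta_{2k} < 1/\sqrt{2}$. A few more lines cover every other
constant that their statement allows.
\end{abstract}

\section{Introduction}

Compressed sensing aims to reconstruct a nearly sparse vector $x \in \R^n$ from
a few measurements $y = Ax + \eta$. Cand\`es and Tao \cite{CT05} introduced the
restricted isometry property (RIP) as a condition under which $\ell_1$-norm
minimization does so, and Cand\`es \cite{C08} bounded the error when
$\delta_{2k} < \sqrt{2} - 1$. His argument was adapted to block sparsity in
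\cite{EM09}. Ahsen and Vidyasagar \cite[Theorem 1]{AV} extended it to groups of
unequal sizes and to all $\gamma$-decomposable penalties, including the group
LASSO and sparse group LASSO norms. Their theorem is the subject of this paper.

The proof in \cite{AV} decomposes both $x$ and the error $h$ greedily into
sparse blocks. It then uses a bound on the sum of the norms of the blocks, a
lemma on their inner products, a lemma on the two leading blocks, and the
inversion of two systems of inequalities. The short textbook proof for the
$\ell_1$-norm \cite[Theorem 6.9]{FR13}, \cite[Theorem 15.7]{BSS26} also uses
blocks, and requires $\delta_{2k} < 1/3$. Cai and Zhang \cite{CZ14} reached
$\delta_{2k} < 1/\sqrt{2}$, which is sharp \cite{DG09}. They write the tail of
$h$ as a convex combination of sparse vectors (see also \cite{XX13}) and insert
these vectors into a quadratic identity with tuned parameters. That approach has
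been extended to general regularizers \cite{TG}, to group sparse recovery with
the $\ell_1$-norm \cite{RV}, and recently to the LASSO \cite{Z26}.

All of these proofs look for a good representation of $h$. The proof given here
works on the dual side. Let $H$ be a sparse set carrying the main part of $h$,
and consider the vector $z = (I - A^t A) h_H$.
\begin{enumerate}
\item Up to a noise term, $\ip{z}{h}$ equals $\nmeu{h_H}^2$.
\item By optimality of the estimate, $\ip{z}{h}$ is controlled by the entries of
$z$ on $H \cup T$, where $T$ is \emph{one} sparse set on which $z$ is largest.
\item The RIP on $H \cup T$ says that those entries are small.
\end{enumerate}
The outcome is one linear inequality for $\nmeu{h_H}$, from which both error
bounds of \cite{AV} follow. Only elementary linear algebra is assumed.

\section{Preliminaries}

Fix integers $1 \leq k \leq n$ and a partition $\G = \{ G_1 , \ldots , G_g \}$
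of $\{ 1 , \ldots , n \}$ into \emph{groups} of at most $k$ elements. For an
index set $\Lambda$, the vector $v_\Lambda$ agrees with $v$ on $\Lambda$ and
vanishes on the complement $\Lambda^c$.

\begin{definition}
A set is \textbf{group $l$-sparse} if it is a union of groups, possibly empty,
and has at most $l$ elements. The family of group $k$-sparse sets is written
$\GkS$.
\end{definition}

The next notion comes from \cite{AV}, which builds on \cite{NRWY12}.

\begin{definition}
Let $0 < \gamma \leq 1$. A norm is \textbf{$\gamma$-decomposable} if
\[
\nm{v + w} \geq \nm{v} + \gamma \nm{w}
\]
for all $v,w$ supported in disjoint unions of groups. It is
\textbf{decomposable} if this holds with $\gamma = 1$, and hence with equality.
\end{definition}

\section{Problem Formulation}

Let $\nmA{\cdot}$ be a decomposable \emph{approximation norm} and $\nmP{\cdot}$
a $\gamma$-decomposable \emph{penalty norm}. Given $A \in \R^{m \times n}$ and
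$y = Ax + \eta$ with $\nmeu{\eta} \leq \epsilon$, let $\xh$ be any solution of
\begin{equation}\label{eq:prog}
\min_{v \in \R^n} \nmP{v} \quad \text{subject to} \quad
\nmeu{y - Av} \leq \epsilon .
\end{equation}
We wish to bound $\xh - x$ in terms of $\epsilon$ and the group sparsity index
\[
\sigma := \min_{\Lambda \in \GkS} \nmA{x_{\Lambda^c}} .
\]

Let $a,b,c,d$ be positive constants such that
\begin{equation}\label{eq:abcd}
a \nmA{v} \leq \nmP{v} \leq b \nmA{v} , \qquad
c \nmeu{v} \leq \nmA{v} \leq d \nmeu{v}
\end{equation}
whenever $v$ is supported in a member of $\GkS$. The constants so named in
\cite{AV} have this property. Put $r := b/(a\gamma)$. Since $r \gamma \geq 1$,
\begin{equation}\label{eq:r}
r \geq 1 , \qquad 1 + r \leq r (1 + \gamma) .
\end{equation}
By \emph{conventional sparsity} we mean that the groups are singletons, both
norms are $\nm{\cdot}_1$, $a = b = c = \gamma = 1$, and $d = \sqrt{k}$.

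\section{Main Results}

\begin{definition}
The matrix $A$ has the \textbf{group restricted isometry property (GRIP)} of
order $2k$ with constant $\delta = \delta_{2k} \in (0,1)$ if
\[
(1 - \delta) \nmeu{v}^2 \leq \nmeu{Av}^2 \leq (1 + \delta) \nmeu{v}^2
\]
for every $v$ supported in a group $2k$-sparse set.
\end{definition}

The theorem of \cite{AV} involves one further constant.

\begin{definition}\label{def:f}
A number $f > 0$ is \textbf{admissible} if, for all $h \in \R^n$ and
$S \in \GkS$, the set $S^c$ has a partition into
$\Lambda_1 , \ldots , \Lambda_s \in \GkS$ with
\[
\sum_{j \geq 2} \nmeu{h_{\Lambda_j}} \leq \frac{1}{f} \nmA{h_{S^c}} .
\]
The \textbf{standard} values are $f = c$ and, for conventional sparsity,
$f = \sqrt{k}$.
\end{definition}

In \cite[Lemma 2]{AV} this inequality is required of the greedy partition, so
every $f$ allowed there is admissible. The standard values are the two that
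\cite{AV} produces and uses. Both are admissible. For $f = c$ any partition
works. For $f = \sqrt{k}$ one takes consecutive blocks of $k$ entries in order
of decreasing magnitude, so that
$\nmeu{h_{\Lambda_j}} \leq \nm{h_{\Lambda_{j-1}}}_1 / \sqrt{k}$. The proof of
Theorem \ref{thm:2} below does not need this fact.

From now on, $A$ has the GRIP of order $2k$ with constant $\delta$, and
\[
\rho := \frac{rd}{f} , \qquad
\Delta := 1 - (1 + \sqrt{2} \rho) \delta , \qquad
L := \sqrt{1 + \rho^2} .
\]

\begin{theorem}[Ahsen and Vidyasagar]\label{thm:1}
Let $f$ be admissible, and assume the compressibility condition $\Delta > 0$.
Then
\[
\nmeu{\xh - x} \leq D_1 \sigma + D_2 \epsilon , \qquad
\nmA{\xh - x} \leq D_3 \sigma + D_4 \epsilon ,
\]
where
\begin{align*}
D_1 &= \frac{r(1+\gamma)}{f} \cdot \frac{1 + (\sqrt{2} - 1)\delta}{\Delta} , &
D_2 &= \frac{2 (1 + \rho) \sqrt{1 + \delta}}{\Delta} , \\
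D_3 &= r(1+\gamma) \cdot \frac{1 + (\sqrt{2} d/f - 1)\delta}{\Delta} , &
D_4 &= \frac{2 (1 + r) d \sqrt{1 + \delta}}{\Delta} .
\end{align*}
\end{theorem}

For the standard values of $f$ the proof gives more.

\begin{theorem}\label{thm:2}
Let $f$ be standard, and assume only that $L \delta < 1$. Then
\begin{align*}
\nmeu{\xh - x} &\leq
\frac{(1 + r) \sigma / f + 2 L \sqrt{1 + \delta} \, \epsilon}{1 - L \delta} , \\
\nmA{\xh - x} &\leq (1 + r) \sigma + (1 + r) d \,
\frac{(1 + r) \delta \sigma / f + 2 \sqrt{1 + \delta} \, \epsilon}{1 - L \delta} .
\end{align*}
\end{theorem}

The next statement settles a discrepancy in \cite{AV}, explained below.

\begin{theorem}\label{thm:3}
Theorem \ref{thm:1} remains true with $D_4/2$ in place of $D_4$.
\end{theorem}

\begin{corollary}[Conventional Sparsity]\label{cor:1}
If $\delta < 1/\sqrt{2}$, then $\ell_1$-norm minimization satisfies
\begin{align*}
\nmeu{\xh - x} &\leq
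\frac{2 \sigma / \sqrt{k} + 2 \sqrt{2 (1 + \delta)} \, \epsilon}
{1 - \sqrt{2} \delta} , \\
\nm{\xh - x}_1 &\leq
\frac{2 [1 + (2 - \sqrt{2}) \delta] \sigma + 4 \sqrt{k (1 + \delta)} \, \epsilon}
{1 - \sqrt{2} \delta} .
\end{align*}
\end{corollary}

\begin{corollary}[Group LASSO]\label{cor:2}
Let both norms be $\sum_i \nmeu{v_{G_i}}$, and put
$s_{\max} = \lfloor k / \min_i |G_i| \rfloor$. If
$\delta < 1/\sqrt{1 + s_{\max}}$, then the bounds of Theorem \ref{thm:2} hold
with $r = f = 1$ and $d = \sqrt{s_{\max}}$.
\end{corollary}

Some comments will relate these statements to earlier ones.
\begin{enumerate}
\item The compressibility condition is printed in \cite{AV} as
$\delta < fa\gamma / (\sqrt{2} + fa\gamma/(bd))$. The proof there derives it
with numerator $fa\gamma/(bd)$, which is the condition $\Delta > 0$. Nothing is
lost by this correction, since $D_2$ is negative or undefined when
$\Delta \leq 0$.

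\item The constant $D_4$ is printed in \cite{AV} with $1 + rd$ in place of
$(1 + r)d$, because a factor $d$ is dropped from a noise term in the last part
of the proof. The value in Theorem \ref{thm:1} is the one that the argument of
\cite{AV} establishes. The printed value is nevertheless valid: it exceeds
$D_4/2$ because $r \geq 1$, so Theorem \ref{thm:3} implies it. This is the only
purpose of Section \ref{sec:noise}.

\item For standard $f$, Theorem \ref{thm:2} improves the hypothesis and all four
constants of Theorem \ref{thm:1}. This follows from $L < 1 + \rho$, from
\eqref{eq:r}, and from the identities
\begin{equation}\label{eq:id}
\begin{aligned}
1 + (\sqrt{2} - 1) \delta &= \Delta + \sqrt{2} (1 + \rho) \delta , \\
1 + (\sqrt{2} d/f - 1) \delta &= \Delta + \sqrt{2} (1 + r) d \delta / f .
\end{aligned}
\end{equation}

\item The threshold in Corollary \ref{cor:1}, and the noise coefficient in its
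first bound, are due to Cai and Zhang \cite[Theorem 2.1]{CZ14}. Thresholds of
the form $1/\sqrt{1 + \rho^2}$ for general regularizers appear in
\cite[Section 2.4]{TG}. What is offered here is a shorter route to them.
\end{enumerate}

\section{Proofs of Main Results}\label{sec:proofs}

Choose $S \in \GkS$ with $\nmA{x_{S^c}} = \sigma$, and write
\[
h = \xh - x , \quad t = \nmA{h_{S^c}} , \quad \beta = (1 + r) \sigma , \quad
e = 2 \sqrt{1 + \delta} \, \epsilon , \quad E = I - A^t A .
\]
Let $v$ be supported in a group $2k$-sparse set $\Lambda$. Then
\begin{equation}\label{eq:E}
\nmeu{(Ev)_\Lambda} \leq \delta \nmeu{v} , \qquad
\ip{Ev}{h} \geq \ip{v}{h} - e \nmeu{v} .
\end{equation}
The first inequality is the familiar operator form of the RIP (compare
\cite[Lemma 6.16]{FR13}): the principal submatrix of $E$ on $\Lambda$ is
symmetric, and its eigenvalues lie in $[-\delta,\delta]$. The second holds
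because $\nmeu{Av} \leq \sqrt{1 + \delta} \nmeu{v}$, while
$\nmeu{Ah} \leq 2 \epsilon$ by the feasibility of $x$ and $\xh$.

The first lemma is the usual cone inequality.

\begin{lemma}\label{lem:cone}
If $\nmP{\xh} \leq \nmP{v}$ and $v_{S^c} = x_{S^c}$, then
$t \leq r d \nmeu{(\xh - v)_S} + \beta$.
\end{lemma}

\noindent\textbf{Proof:}
Adjoining the groups outside $S$ one at a time gives the first inequality below.
The triangle inequality, applied group by group, gives the last:
\[
\nmP{\xh_S} + a \gamma \nmA{\xh_{S^c}} \leq \nmP{\xh} \leq \nmP{v}
\leq \nmP{\xh_S} + b \nmA{v - \xh_S} .
\]
Thus
$\nmA{\xh_{S^c}} \leq r \nmA{v - \xh_S} \leq r ( d \nmeu{(\xh - v)_S} + \sigma )$.
Finally, $t \leq \nmA{\xh_{S^c}} + \sigma$.
\halmos

Taking $v = x$ shows that every number $u \geq \nmeu{h_S}$ satisfies
\begin{equation}\label{eq:cone}
t/f \leq \rho u + \beta / f , \qquad \nmA{h} \leq (1 + r) d u + \beta .
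\end{equation}

The second lemma says that one sparse set accounts for the whole tail of $h$.

\begin{lemma}\label{lem:one}
Let $f$ be standard or, more generally, admissible. There is a set $H$ with
$u := \nmeu{h_H} \geq \nmeu{h_S}$ and the following property. For each
$z \in \R^n$, some $T \in \GkS$ disjoint from $H$ satisfies
\[
\ip{z}{h_{H^c}} \leq \tau \nmeu{z_T} , \qquad \text{where } \;
\tau := \rho u + \beta / f .
\]
If $f$ is standard, then $H \in \GkS$. Otherwise $H$ is a union of two disjoint
members of $\GkS$.
\end{lemma}

\noindent\textbf{Proof:}
Each choice of $H$ below clearly has $u \geq \nmeu{h_S}$, so $t/f \leq \tau$ by
\eqref{eq:cone}. If $H^c$ is empty, take $T$ empty.

(i) \emph{The value $f = c$.} Let $H = S$, and let $T$ be a group outside $S$
that maximizes $\nmeu{z_T}$. Then
\[
\ip{z}{h_{H^c}} \leq \nmeu{z_T} \sum_{G_i \subseteq S^c} \nmeu{h_{G_i}}
\leq (t/c) \nmeu{z_T} .
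\]

(ii) \emph{Conventional sparsity with $f = \sqrt{k}$.} Let $H$ index the $k$
largest magnitudes of $h$, and put $\alpha = \tau / \sqrt{k}$. Since $\rho = 1$,
we have $|h_i| \leq u / \sqrt{k} \leq \alpha$ outside $H$. Also
$\nm{h_{H^c}}_1 \leq t \leq k \alpha$. Let $T$ index the $k$ largest magnitudes
of $z$ outside $H$, and let $\lambda$ be the next largest. If $|H^c| \leq k$,
take $T = H^c$ and $\lambda = 0$. Then
\[
\ip{z}{h_{H^c}}
\leq \sum_{i \in T} ( |z_i| - \lambda ) |h_i| + \lambda \nm{h_{H^c}}_1
\leq \alpha \nm{z_T}_1 \leq \tau \nmeu{z_T} .
\]

(iii) \emph{Any admissible $f$.} With the partition of Definition \ref{def:f},
let $H = S \cup \Lambda_1$, and let $T$ maximize $\nmeu{z_T}$ among
$\Lambda_2 , \ldots , \Lambda_s$. As in (i),
$\ip{z}{h_{H^c}} \leq (t/f) \nmeu{z_T}$.
\halmos

Case (ii) is a dual counterpart of the polytope lemma of \cite{CZ14,XX13}: it
bounds a linear function on the polytope without representing its points.
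Applying the RIP where a dual vector is large goes back to the construction of
certificates in \cite{CT05}. The joint treatment of $H$ and $T$ in the next
proof is akin to the refined inner product estimate of Andersson and Str\"omberg
\cite{AS14}; see also \cite[Theorem 6.13]{FR13}.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:2}:}
Put $W = \sqrt{u^2 + \tau^2}$. The triangle inequality in $\R^2$ gives
$W \leq L u + \beta/f$. By Lemma \ref{lem:one} and the Cauchy--Schwarz
inequality, each $z$ and its set $T$ satisfy
\begin{equation}\label{eq:key}
\ip{z}{h} \leq u \nmeu{z_H} + \tau \nmeu{z_T} \leq W \nmeu{z_{H \cup T}} .
\end{equation}
The choice $z = h$ gives
\begin{equation}\label{eq:l2}
\nmeu{h} \leq W \leq L u + \beta / f .
\end{equation}
Now choose $z = E h_H$. Since $H \cup T$ is group $2k$-sparse, \eqref{eq:E}
turns \eqref{eq:key} into $u^2 - e u \leq \delta u W$. Hence
$u \leq e + \delta (L u + \beta/f)$, that is,
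\[
u \leq \frac{e + \delta \beta / f}{1 - L \delta} .
\]
Insert this into \eqref{eq:l2} and the second inequality of \eqref{eq:cone}.
\halmos

\noindent\textbf{Proof of Theorem \ref{thm:1}:}
Inequalities \eqref{eq:key} and \eqref{eq:l2} hold for every admissible $f$. The
only change is that $H$ may now consist of two disjoint sets
$H_0 , H_1 \in \GkS$. For $z = E h_H$, apply \eqref{eq:E} on $H$, on
$H_0 \cup T$ and on $H_1 \cup T$ to get
\begin{equation}\label{eq:two}
\nmeu{z_H} \leq \delta u , \qquad
\nmeu{z_T} \leq \delta ( \nmeu{h_{H_0}} + \nmeu{h_{H_1}} )
\leq \sqrt{2} \delta u .
\end{equation}
(The factor $\sqrt{2}$ arises as in \cite{C08}.) So \eqref{eq:key} gives
$u \leq e + \delta ( u + \sqrt{2} \tau )$, that is,
\begin{equation}\label{eq:u}
u \leq \frac{e + \sqrt{2} \delta \beta / f}{\Delta} .
\end{equation}
Insert this into \eqref{eq:l2} and \eqref{eq:cone}, and use $L \leq 1 + \rho$
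and $\beta \leq r (1 + \gamma) \sigma$. By \eqref{eq:id}, the resulting
coefficients are $D_1 , \ldots , D_4$.
\halmos

\noindent\textbf{Proof of Corollary \ref{cor:1}:}
In Theorem \ref{thm:2} take $r = 1$ and $d = f = \sqrt{k}$, so that
$L = \sqrt{2}$.
\halmos

\noindent\textbf{Proof of Corollary \ref{cor:2}:}
A member of $\GkS$ contains at most $s_{\max}$ groups. Hence \eqref{eq:abcd}
holds with $a = b = c = 1$ and $d = \sqrt{s_{\max}}$. Apply Theorem \ref{thm:2}
with $\gamma = 1$ and $f = c$.
\halmos

\section{A Smaller Bound on the Noise Term}\label{sec:noise}

So far $\xh$ has been compared only with $x$. When $\nmeu{Ah}$ is large, the
curvature of the constraint in \eqref{eq:prog} allows a comparison with nearby
vectors as well. This saves a factor of two.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:3}:}
We may assume $\epsilon > 0$. Put $q = \nmeu{Ah}^2 / e$, so that
$q \leq \nmeu{Ah}$. We first show that
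\begin{equation}\label{eq:near}
\nmP{\xh} \leq \nmP{x + p} \quad
\text{if $p$ is supported in $S$ and $\nmeu{p} \leq q$.}
\end{equation}
This is known for $p = 0$, so by continuity we may assume $\nmeu{p} < q$. Then
$2 \epsilon \nmeu{Ap} < \nmeu{Ah}^2$. The residuals $y - A \xh$ and $\eta$ have
norm at most $\epsilon$ and differ by $Ah$. For $0 < \theta < 1$, their
combination $w = (1 - \theta)(y - A \xh) + \theta \eta$ therefore satisfies
$\nmeu{w}^2 \leq \epsilon^2 - \theta (1 - \theta) \nmeu{Ah}^2$. The vector
$(1 - \theta) \xh + \theta (x + p)$ has residual $w - \theta A p$, and
\[
\nmeu{w - \theta A p}^2 \leq \epsilon^2
- \theta \left( \nmeu{Ah}^2 - 2 \epsilon \nmeu{Ap} \right) + O(\theta^2) .
\]
So this vector is feasible for small $\theta$. Thus
$\nmP{\xh} \leq (1 - \theta) \nmP{\xh} + \theta \nmP{x + p}$, which proves
\eqref{eq:near}.

Next, take $H$ as in case (iii) of Lemma \ref{lem:one}, and let
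$u = \nmeu{h_H}$. That case and \eqref{eq:two} give
\[
\nmeu{A h_H}^2 = \ip{A h_H}{Ah} + \ip{E h_H}{h_{H^c}}
\leq \nmeu{A h_H} \nmeu{Ah} + \sqrt{2} \delta u t / f .
\]
Since $\sqrt{1 - \delta} \, u \leq \nmeu{A h_H}$, it follows that
\[
\nmeu{h_S} \leq u \leq U := \frac{\nmeu{Ah}}{\sqrt{1 - \delta}}
+ \frac{\sqrt{2} \delta t}{(1 - \delta) f} .
\]
Let $p$ be the point nearest to $h_S$ in the ball $\nmeu{p} \leq q$. It is a
multiple of $h_S$, and $\nmeu{h_S - p} \leq U - q$ because $q \leq U$. Lemma
\ref{lem:cone} with $v = x + p$ now gives $t \leq r d (U - q) + \beta$. Put
$\bar{u} = U - q/2$. As $r \geq 1$,
\[
t/f \leq \rho \bar{u} + \beta / f , \qquad
\nmA{h} \leq d U + t \leq (1 + r) d \bar{u} + \beta .
\]
Finally, the inequality of the arithmetic and geometric means yields
\[
(1 - \delta) \bar{u}
= \sqrt{(1 - \delta) q e} - \frac{(1 - \delta) q}{2} + \frac{\sqrt{2} \delta t}{f}
\leq \frac{e}{2} + \sqrt{2} \delta ( \rho \bar{u} + \beta / f ) .
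\]
Hence $\bar{u}$ satisfies \eqref{eq:u} with $e/2$ in place of $e$, and
$\nmA{h} \leq D_3 \sigma + (D_4 / 2) \epsilon$ follows as before.
\halmos

\section{Conclusions}

Both error bounds of Ahsen and Vidyasagar follow from inequality \eqref{eq:key},
tested at $h$ and at $(I - A^t A) h_H$. For the standard values of $f$, choosing
the second sparse set from the test vector removes the need for sorted blocks or
convex combinations. It also weakens the compressibility condition from
$\delta < 1/(1 + \sqrt{2} \rho)$ to $\delta < 1/\sqrt{1 + \rho^2}$, so that the
sharp condition for the $\ell_1$-norm is a special case. For other values of
$f$, a partition enters only because it is part of the hypothesis.

\begin{thebibliography}{99}

\bibitem{AV}
M.~E. Ahsen and M.~Vidyasagar,
Error bounds for compressed sensing algorithms with group sparsity: A unified
approach, arXiv:1512.08673, 2015.

\bibitem{AS14}
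J.~Andersson and J.-O. Str\"omberg,
On the theorem of uniform recovery of random sampling matrices,
\emph{IEEE Trans. Inform. Theory} 60 (2014); arXiv:1206.5986.

\bibitem{BSS26}
A.~S. Bandeira, A.~Singer and T.~Strohmer,
\emph{Mathematics of Data Science}, arXiv:2607.11938, 2026.

\bibitem{CZ14}
T.~T. Cai and A.~Zhang,
Sparse representation of a polytope and recovery of sparse signals and low-rank
matrices, \emph{IEEE Trans. Inform. Theory} 60 (2014); arXiv:1306.1154.

\bibitem{C08}
E.~J. Cand\`es,
The restricted isometry property and its implications for compressed sensing,
\emph{C. R. Math. Acad. Sci. Paris} 346 (2008), 589--592.

\bibitem{CT05}
E.~J. Cand\`es and T.~Tao,
Decoding by linear programming,
\emph{IEEE Trans. Inform. Theory} 51 (2005), 4203--4215.

\bibitem{DG09}
M.~E. Davies and R.~Gribonval,
Restricted isometry constants where $\ell^p$ sparse recovery can fail for
$0 < p \leq 1$, \emph{IEEE Trans. Inform. Theory} 55 (2009), 2203--2214.

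\bibitem{EM09}
Y.~C. Eldar and M.~Mishali,
Robust recovery of signals from a structured union of subspaces,
\emph{IEEE Trans. Inform. Theory} 55 (2009), 5302--5316.

\bibitem{FR13}
S.~Foucart and H.~Rauhut,
\emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.

\bibitem{NRWY12}
S.~Negahban, P.~Ravikumar, M.~J. Wainwright and B.~Yu,
A unified framework for high-dimensional analysis of $M$-estimators with
decomposable regularizers, \emph{Statist. Sci.} 27 (2012), 538--557.

\bibitem{RV}
S.~Ranjan and M.~Vidyasagar,
Tight performance bounds for compressed sensing with conventional and group
sparsity, arXiv:1606.05889.

\bibitem{TG}
Y.~Traonmilin and R.~Gribonval,
Stable recovery of low-dimensional cones in Hilbert spaces: One RIP to rule them
all, arXiv:1510.00504.

\bibitem{XX13}
G.~Xu and Z.~Xu,
On the $\ell_1$-norm invariant convex $k$-sparse decomposition of signals,
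arXiv:1305.6021, 2013.

\bibitem{Z26}
R.~Y. Zhang,
Sharp restricted isometry thresholds for global minima of rank-restricted matrix
LASSO, arXiv:2608.29018, 2026.

\end{thebibliography}

\end{document}
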